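# The Price of Recharging in the Routing of Delivery Robots

Claude

*Autonomous unpublished manuscript*

**Abstract**

Routing models for delivery robots often replace recharging by an instantaneous battery swap. We ask how large the resulting error can be. We use the model of Schaudt, Clausen, and Klein, with identical single-unit capacity robots, customer time windows, and $d$ depots at which any number of robots can recharge linearly at rate $\alpha$. The *price of recharging* is the number of recharging robots needed, in the worst case, to serve the customers of one swapping robot. It bounds the error in both fleet size and profit. We determine it exactly for $\alpha\ge 0.466$. It is $2d+1$ for every finite $\alpha\ge1$, it is $3d+1$ for $(\sqrt5-1)/2\le\alpha<1$, and it is $4d+1$ in the rest of this range. For every $\alpha>0$, it equals $(2\ln2)\,d/\alpha$ up to an additive term of at most $23d+1$. If only full recharges are allowed, the leading constant for slow charging rises from $2\ln2$ to $1+\ln2$. The lower bounds use Euclidean instances with one-point time windows.

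**Keywords:** Delivery Robots, Battery Swapping, Partial Recharging, Multiple Depots, Team Orienteering, Fleet Size, Worst-Case Analysis

## 1 Introduction

Small electric robots and drones are an increasingly common option for last-mile delivery. Such a vehicle collects one parcel at a micro-depot, hands it over within the customer's time window, and continues to a micro-depot for the next parcel. Its battery is small, so energy has to be replenished many times a day.

A planner can model this in two ways. The simple way is to assume that the battery is swapped instantly at each depot, which only limits the distance between two depot visits. The other way is to account for the time spent recharging. Schaudt et al. [11] argue for the second and solve the resulting problem exactly. Their model has three notable features: a finite charging rate, partial recharges, and vehicles that may change depots.

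This work asks how much these features can matter. How many recharging vehicles does it take to do the work of one swapping vehicle? If one unit of charging yields $\alpha$ units of driving, an energy balance suggests $1+1/\alpha$, which tends to one as charging becomes fast.

The worst case is different. With $d$ depots, the answer is $2d+1$ for every finite $\alpha\ge1$. For slow charging, the number of additional vehicles per depot is $2\ln2/\alpha+O(1)$ with partial recharges and $(1+\ln2)/\alpha+O(1)$ without them. If vehicles are tied to their depots, $2d+1$ becomes $3d$. The upper bounds hold for arbitrary time windows and any number of customers. The lower bounds use one-point time windows and some trips that need the whole battery. Our answer is exact for $\alpha\ge0.466$. For slower charging, a gap of at most 23 vehicles per depot remains.

Section 2 reviews related work, and Section 3 defines the problem. Section 4 presents two algorithms that turn a swapping tour into recharging tours. Section 5 constructs worst-case instances and states the main theorems. Section 6 evaluates the bounds, and Section 7 concludes. The proofs are in the appendices.

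## 2 Literature Review

Two lines of research are relevant: electric vehicle routing and fleet sizing under charging constraints.

Schneider et al. [12] study electric vehicle routing with time windows and full recharges, and Keskin and Çatay [7] allow partial recharges. Desaulniers et al. [3] solve both variants exactly and compare them computationally. Schaudt et al. [11] treat single-unit capacity vehicles with several depots. They give a polynomial feasibility test for a fixed customer sequence and a branch-and-price algorithm. Kumar et al. [8] classify the complexity of scheduling a single device under partial and full recharging. These works solve given instances, whereas we compare the optima of different models over all instances.

In fleet sizing, Varma et al. [13] show that charging multiplies the first-order size of a ride-hailing fleet with steady demand by $1+1/\alpha$, in our notation. Hartuv et al. [5] minimize the number of spare drones for persistent monitoring. The closest worst-case results known to us are the following two. Ramesh and Thomas [10] consider $m$ drones whose batteries deplete simultaneously. They show that $m\lceil R\rceil$ drones can be recovering at once, where $R$ is the ratio of recovery time to active time and corresponds to $1/\alpha$. Löbel et al. [9] show that approximating the charging curve in electric bus scheduling can change the minimum fleet by a factor equal to the number of trips. For delivery robots, we find that unequal trip lengths make $1/\alpha$ too optimistic, but that the factor does not depend on the number of trips.

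Several of our tools are standard. We use next-fit packing (Johnson [6]), which Kumar et al. [8] also apply to recharging, and the colouring of interval graphs [4]. We balance signed sums by the one-dimensional case of vector balancing (Bárány and Grinberg [1]). Placing tight jobs at prescribed positions in their windows is familiar from machine minimization (Chen et al. [2]). We are not aware of an earlier worst-case comparison of swapping and recharging in the present model.

## 3 Problem Description

We follow [11]. There are $d$ depots and a set of customers, with symmetric travel times. Each customer has a nonnegative profit, a service time, and a time window in which service must start. Driving consumes one unit of energy per unit of time. Waiting and service consume none. We scale time so that the battery capacity is $B=1$.

A vehicle starts with a full battery at a depot of its choice. Its tour consists of *legs*. A leg runs from a depot to a depot, possibly the same one, and serves at most one customer. The *energy* of a leg is its travel time, so a leg lasts at least as long as its energy.

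A *recharging vehicle* can increase its state of charge (SoC) at rate $\alpha>0$ while it is at a depot, and its SoC must stay in $[0,1]$. The number of chargers is unlimited. A *swapping vehicle* receives a full battery instantly at every depot visit, so each of its legs only needs to have energy at most 1.

**Definition 1.** *The price of recharging $\kappa(\alpha,d)$ is the least integer $K$ such that, in every instance with $d$ depots, the customers of any swapping tour can be served by $K$ recharging vehicles. We write $\kappa^{\rm full}(\alpha,d)$ if every recharge must continue until the battery is full. We write $\kappa^{\rm fix}(\alpha,d)$ if every recharging vehicle may only make round trips from one depot.*

A swapping tour is *conflicting* if no recharging vehicle can serve two of its customers.

**Observation 1.** *Passing from swapping to recharging increases the fleet needed to serve all customers by a factor of at most $\kappa$. It decreases the optimal profit of $m$ vehicles by a factor of at most $\kappa$.*

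For the second statement, replace $m$ swapping tours by $\kappa m$ recharging tours and keep the $m$ most profitable ones.

Conversely, all our lower bounds come from conflicting tours with one-point time windows and customers at positive distance from the depots. If such a tour has $K$ customers, take $m$ copies of each, with unit profits. Then $m$ swapping vehicles serve all $mK$ customers, while a recharging vehicle serves only one. Hence every bound on the price in this paper also holds for the worst-case fleet and profit ratios, for each $m$.

Table 1 defines the quantities that appear in the bounds.

| Symbol | Definition |
|---|---|
| $q$ | $1+\alpha$ |
| $\lambda$ | least integer $s\ge0$ with $q^{-\lfloor s/2\rfloor}+q^{-\lceil s/2\rceil}\le1$ |
| $g_l$ | $g_0=g_1=0$ and $g_{l+1}=\max\{qg_l,\ g_{l-1}+1\}$ |
| $\mu$ | least integer $l$ with $\alpha g_l\ge1$ |
| $\nu$ | $\lfloor1/\alpha\rfloor+\lceil\log_q2\rceil$ |

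Table 1: Notation. All quantities depend only on $\alpha$.

## 4 Relay Algorithms

Both algorithms keep the legs and the timetable of a given swapping tour. They only decide which vehicle drives each leg, so all time windows remain satisfied.

### 4.1 Preliminary Remarks

The following example shows why fast charging does not behave like swapping.

**Example 1.** *Take one depot and the parameters of the experiments in [11], a capacity of 250 and $\alpha=2.5$. A swapping vehicle makes round trips of lengths 250, 50, and 250 without a pause, and the time windows fix this timetable.*

- *The recharging vehicle that makes the first trip returns empty and cannot make the second. When the third starts, its SoC is only 125.*
- *The vehicle that makes the second trip returns with an SoC of at most 200 and cannot make the third.*

*Three vehicles are needed. The same happens for any finite $\alpha$ if the middle trip is short enough.*

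**Definition 2.** *Scan the legs of a swapping tour in order. Add each leg to the current* stage *if the total energy remains at most 1, and otherwise open a new stage with it. The energies of the stages are denoted by $a_1,\dots,a_n$.*

A vehicle with an SoC of at least $a_j$ can drive stage $j$ without recharging. By construction,

$$a_j+a_{j+1}>1\qquad(1\le j<n).\tag{1}$$

A tour with one stage needs one vehicle. We therefore assume $n\ge2$, so that all $a_j$ are positive.

### 4.2 Relay with Full Recharges

The first algorithm always hands the tour over to a full vehicle. It never needs to look beyond the next leg.

**Algorithm 1: Relay with full recharges**

1. Place $\mu$ vehicles at each depot and one more at the first depot of the tour.
2. At the start of each stage, let a full vehicle at the current depot drive the stage.
3. Leave this vehicle at the depot where the stage ends, and recharge it completely.

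**Lemma 1.** *Algorithm 1 always finds a full vehicle. Hence $\kappa(\alpha,d)\le\kappa^{\rm full}(\alpha,d)\le d\mu+1$.*

The proof is in Appendix A.

**Comment 1.** *The upper bound $2d+1$ holds for any charging curve that fills a battery within one time unit. Among three vehicles at a depot, one is unused or has rested during two consecutive stages. By (1), it is full.*

### 4.3 Relay with Partial Recharges

For slow charging, it pays to dispatch some vehicles before they are full. We first reduce the problem to one depot.

**Definition 3.** *A* trip sequence *consists of round trips from a single depot with lengths in $(0,1]$, each starting when the previous one ends. Let $\chi(\alpha)$ be the least number of initially full recharging vehicles that suffices for every trip sequence.*

**Lemma 2.** *It holds that $\kappa(\alpha,d)\le d(\chi(\alpha)-1)+1$.*

The proof is in Appendix A. To bound $\chi$, we collect trips into *bundles*, each driven by one vehicle. A bundle has a total length $A\in(\frac12,1]$, a start time $b$, and an end time $e$. Its trips need not be consecutive.

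A *high* bundle is planned to start with SoC $h=1$, and a *low* bundle with SoC $h=A$. In both cases, we reserve a vehicle during the open interval

$$J=\Big(b-\frac{h-\frac12}{\alpha},\ \ e+\frac{A-h+\frac12}{\alpha}\Big).\tag{2}$$

This leaves time to charge from $\frac12$ to $h$, drive the bundle, and charge back to $\frac12$.

**Algorithm 2: Assignment of a trip sequence**

1. Make each trip longer than $\frac12$ a bundle of class 1.
2. Scan the other trips in order and collect them into bundles of class 2. Close a bundle as soon as its length exceeds $\frac12$.
3. Append dummy trips of lengths $\frac12$ and 1 until all bundles are closed and each class has an even number of them.
4. In each class, pair consecutive bundles. Make one bundle of each pair $P$ high and the other low, and put $\delta_P=A_{\rm low}-A_{\rm high}$. Choose the roles so that $\delta_P\Delta\le0$, where $\Delta$ is the sum of the earlier values $\delta$ in that class.
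5. Partition the intervals (2) into as few families of pairwise disjoint intervals as possible. Give each family to one vehicle, and delete the dummy trips.

**Lemma 3.** *Algorithm 2 returns a feasible assignment with at most $2\ln2/\alpha+24$ vehicles.*

The proof is in Appendix B.

## 5 Worst-Case Instances and Main Results

A *pattern* is a sequence $a_0,\dots,a_r\in(0,1]$ with $r\ge1$ and $a_0=a_r=1$. It defines an instance in the Euclidean plane. For $k=1,\dots,d$, depot $k$ lies at $(k,0)$, and there are customers

- $z_{k,0}$ at $(k-\frac12,0)$,
- $z_{k,i}$ at $(k,a_i/2)$ for $0<i<r$, and
- $z_{k,r}$ at $(k+\frac12,0)$.

We identify $z_{k,r}$ with $z_{k+1,0}$, so there are $dr+1$ customers. All service times are zero.

A swapping vehicle leaves depot 1 at time 0 and serves the customers in lexicographic order without a pause. For $k<d$, it serves $z_{k,r}$ on its way from depot $k$ to depot $k+1$. It serves every other customer by a round trip. Thus the leg of $z_{k,i}$ has length $a_i$. Each time window is the single moment at which this vehicle arrives.

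**Lemma 4.** *(i) This tour is conflicting if*

$$a_i+a_j-\alpha\sum_{i<l<j}a_l>1\qquad\text{for all }0\le i<j\le r.\tag{3}$$

*(ii) It is conflicting under full recharges if all $a_i>\frac12$ and*

$$a_i>\alpha\sum_{i<l<r}a_l\qquad\text{for all }0\le i<r.\tag{4}$$

*There is a pattern as in (i) with $r=\lambda$, and one as in (ii) with $r=\nu$.*

The proof is in Appendix C. The pattern for (i) decreases geometrically and then increases again, which generalizes Example 1.

Let $\alpha_0\approx0.4656$ be the positive root of $\alpha(1+\alpha)^2=1$.

**Theorem 1.** *For all $\alpha>0$ and $d\ge1$,*

$$\frac{2\ln2}{\alpha}\ \le\ \lambda\ \le\ \frac{\kappa(\alpha,d)-1}{d}\ \le\ \min\Big\{\mu,\ \frac{2\ln2}{\alpha}+23\Big\}.$$

*For $\alpha\ge\alpha_0$, it holds that $\lambda=\mu$ and*

$$\kappa(\alpha,d)=\begin{cases}2d+1&\text{if }\alpha\ge1,\\ 3d+1&\text{if }\frac{\sqrt5-1}{2}\le\alpha<1,\\ 4d+1&\text{if }\alpha_0\le\alpha<\frac{\sqrt5-1}{2}.\end{cases}$$

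The next theorem shows that partial recharges do not improve the worst case for $\alpha\ge\alpha_0$, but improve it by a constant factor for very slow charging.

**Theorem 2.** *For all $\alpha>0$ and $d\ge1$,*

$$\nu\le\frac{\kappa^{\rm full}(\alpha,d)-1}{d}\le\mu\le\nu+2.$$

*Moreover, $\kappa^{\rm full}=\kappa$ for $\alpha\ge\alpha_0$, whereas $\kappa^{\rm full}/\kappa\to(1+\ln2)/(2\ln2)\approx1.221$ as $\alpha\to0$.*

Finally, we consider vehicles that cannot change depots.

**Theorem 3.** *For all $\alpha>0$ and $d\ge1$, it holds that $d(\lambda+1)\le\kappa^{\rm fix}(\alpha,d)\le d\,\kappa(\alpha,1)$. The bounds coincide for $\alpha\ge\alpha_0$. In particular, $\kappa^{\rm fix}(\alpha,d)=3d$ for $\alpha\ge1$.*

The three theorems are proven in Appendix D.

## 6 Numerical Values

Table 2 evaluates Theorems 1 and 2. It lists the worst-case number of additional vehicles per depot, that is, $(\kappa-1)/d$ and $(\kappa^{\rm full}-1)/d$. For comparison, $\lceil1/\alpha\rceil$ is the number suggested by an energy balance at one depot.

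| $\alpha$ | $\lceil1/\alpha\rceil$ | partial recharges | full recharges |
|---|---|---|---|
| 2.5 | 1 | 2 | 2 |
| 0.75 | 2 | 3 | 3 |
| 0.5 | 2 | 4 | 4 |
| 0.4 | 3 | 5 | 5 |
| 0.3 | 4 | 6 | 6 |
| 0.25 | 4 | 7 to 8 | 8 |
| 0.1 | 10 | 15 to 18 | 18 |
| 0.01 | 100 | 140 to 161 | 170 |
| 0.001 | 1000 | 1387 to 1409 | 1694 |

Table 2: Additional vehicles per depot. A single number is an exact value.

The bounds also meet at some rates below $\alpha_0$, such as 0.4 and 0.3. The guarantee for Algorithm 2 is better than that for Algorithm 1 only at very low rates, so its role is to identify the asymptotic constant.

## 7 Conclusion

For single-unit capacity vehicles, the error of modelling recharges as swaps is bounded in terms of the charging rate and the number of depots alone. It grows linearly with the number of depots, and in the worst case it does not vanish for fast charging. For $\alpha\ge\alpha_0$, a relay that uses only full batteries and looks one leg ahead attains the best possible worst-case guarantee.

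We conjecture that $\kappa(\alpha,d)=d\lambda+1$ for every $\alpha>0$. The first open range is $\sqrt2-1\le\alpha<\alpha_0$, where our bounds are $4d+1$ and $5d+1$. It would also be useful to know how the price decreases when all time windows are wide or all legs are short.

## Appendix A: Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* At the start of each stage, the current depot holds $\mu+1$ vehicles and every other depot holds $\mu$. Suppose that stage $j$ is the first for which none of the $\mu+1$ vehicles is full. Then each of them has driven a stage. Let $i_1>\dots>i_{\mu+1}$ be their most recent stages. Put $i_0=j$ and

$$G_l=\sum_{i_l\le i<j}a_i\qquad(0\le l\le\mu+1).$$

The vehicle of stage $i_{l+1}$ started that stage full. It has since been recharging for at least $G_l$ time units and is not yet full. Therefore

$$a_{i_{l+1}}>\alpha G_l\qquad(0\le l\le\mu).\tag{5}$$

It follows that $G_{l+1}\ge G_l+a_{i_{l+1}}>qG_l$.

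For $l\ge1$, the sum $G_{l+1}$ contains the consecutive stages $i_{l+1}$ and $i_{l+1}+1$, and $G_{l-1}$ contains neither. By (1), $G_{l+1}>G_{l-1}+1$.

Induction now gives $G_l\ge g_l$ for all $l\le\mu+1$. Then (5) with $l=\mu$ yields $1\ge a_{i_{\mu+1}}>\alpha g_\mu\ge1$, a contradiction. □

*Proof of Lemma 2.* Let stage $j$ run from depot $v_{j-1}$ to depot $v_j$. Consider a depot $k$ that occurs among $v_0,\dots,v_n$, and let $j_1<\dots<j_r$ be the indices with $v_j=k$. Other depots receive no vehicles.

For $l<r$, the stages $j_l+1,\dots,j_{l+1}$ form an *excursion* of $k$. If it consists of one stage, its *size* is the energy of that stage. Otherwise it is called *long* and has size 1. By (1), each of these excursions lasts at least as long as its size. If $j_1>0$, the stages $1,\dots,j_1$ form an additional *initial* excursion. If $j_r<n$, the stages $j_r+1,\dots,n$ form a *final* excursion. Both count as long and have size 1.

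The sizes of the excursions of $k$, in order, form a trip sequence. Fix a feasible assignment of this sequence to $\chi=\chi(\alpha)$ imaginary vehicles, called *slots*. The *planned SoC* of a slot starts at 1 and drops by the size of each of its excursions. At all other times it grows at rate $\alpha$, up to 1.

The time between two excursions is at least the total size of the excursions between them. By induction, a slot therefore starts each excursion with a planned SoC at least as large as its SoC in the trip sequence. This is at least the size of the excursion. In particular, the planned SoC is 1 before a long excursion and 0 after it.

Place a full vehicle in every slot that is not assigned an initial excursion. Every depot considered, except $v_0$, has an initial excursion. Hence at most $d(\chi-1)+1$ vehicles are used.

We maintain the following invariant: every slot that is not on an excursion holds a vehicle at its depot whose SoC is at least the planned SoC. Consider stage $j$.

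- If $v_{j-1}=v_j$, the stage is an excursion by itself. The vehicle in its slot drives it and returns to the slot.
- If $v_{j-1}\ne v_j$, the stage begins a long excursion of $v_{j-1}$ that is not initial, and it ends a long excursion of $v_j$. The vehicle in the slot of the former is full. It drives the stage and enters the slot of the latter, whose planned SoC is then 0.

In both cases the stage is feasible and the invariant is preserved. □

## Appendix B: Proof of Lemma 3

We first show feasibility and then bound the number of intervals that contain a given time.

**Claim 1.** *One vehicle can drive any family of bundles whose intervals (2) are pairwise disjoint.*

*Proof.* Each interval contains the span $[b,e]$ of its bundle, so the spans are disjoint. We show that the vehicle starts each bundle with an SoC of at least $h$. Since $h\ge A$, it can then drive the bundle and ends with at least $h-A$.

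The statement holds for the first bundle. Let the next bundle have parameters $b'$ and $h'$. Disjointness gives

$$e+\frac{A-h+\frac12}{\alpha}\le b'-\frac{h'-\frac12}{\alpha},$$

that is, $h-A+\alpha(b'-e)\ge h'$. Since $h'\le1$, the vehicle reaches $h'$ in time. □

Fix a time $t$ and define

$$w(x)=\begin{cases}\dfrac{1}{\frac12+\alpha|x-t|}&\text{if }\alpha|x-t|<\frac12,\\[2mm]0&\text{otherwise.}\end{cases}$$

This function rises monotonically from 0 to $w(t)=2$ and then falls monotonically to 0. Its total variation is 4, and its integral is $2\ln2/\alpha$.

The *span* of a pair $P$ runs from the start of its first bundle to the end of its second. Let $w_P$ be the maximum of $w$ on this span. Put $\eta_P=1$ if the span begins after $t$, and $\eta_P=-1$ otherwise. Let $n_P\in\{0,1,2\}$ be the number of intervals of $P$ that contain $t$.

**Claim 2.** *It holds that $n_P\le(A_{\rm low}+A_{\rm high})\,w_P+\delta_P\,\eta_P\,w_P$.*

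*Proof.* The right-hand side equals $2A_{\rm low}w_P$ if $\eta_P=1$, and $2A_{\rm high}w_P$ if $\eta_P=-1$.

If $w_P=0$, the span has distance at least $1/(2\alpha)$ from $t$, so $n_P=0$. Otherwise $w_P>1$, and the right-hand side exceeds 1. It remains to treat $n_P=2$.

- If the span contains $t$, then $w_P=2$.
- If the span begins after $t$, the low bundle satisfies $\alpha(b-t)<A_{\rm low}-\frac12$ by (2). Hence $w_P\ge w(b)>1/A_{\rm low}$.
- If the span ends before $t$, the high bundle satisfies $\alpha(t-e)<A_{\rm high}-\frac12$. Hence $w_P\ge w(e)>1/A_{\rm high}$.

In each case the right-hand side exceeds 2. □

**Claim 3.** *Let $E$ be the set of times occupied by the trips of one class. Summing over the pairs of that class gives $\sum_Pn_P\le\int_Ew+12$.*

*Proof.* We bound the two terms of Claim 2 separately.

The trips of $P$ occupy a subset $E_P$ of its span, of measure $A_{\rm low}+A_{\rm high}\le2$. Let $o_P$ be the supremum minus the infimum of $w$ on the span. Then

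$$(A_{\rm low}+A_{\rm high})\,w_P\le\int_{E_P}w+2o_P.$$

The spans within a class have disjoint interiors, so $\sum_Po_P\le4$. The first terms therefore sum to at most $\int_Ew+8$.

Number the pairs $1,\dots,r$ in time order, and put $\Delta_P=\delta_1+\dots+\delta_P$. Since $|\delta_P|<\frac12$, step 4 of Algorithm 2 ensures $|\Delta_P|\le\frac12$.

Put $x_P=\eta_Pw_P$ and $x_{r+1}=0$. The pairs with $\eta_P=-1$ come first, and along them $x_P$ is nonincreasing within $[-2,0]$. Along the remaining pairs, it is nonincreasing within $[0,2]$. Hence $\sum_P|x_P-x_{P+1}|\le2+4+2=8$. Summation by parts gives

$$\sum_{P=1}^r\delta_Px_P=\sum_{P=1}^r\Delta_P(x_P-x_{P+1})\le4.$$

Adding the two bounds proves the claim. □

*Proof of Lemma 3.* The sets $E$ of the two classes overlap only in endpoints. By Claim 3, every time $t$ lies in at most $2\ln2/\alpha+24$ intervals.

A finite family of open intervals in which no point is covered more than $K$ times splits into $K$ families of pairwise disjoint intervals. It suffices to assign them greedily in order of left endpoints [4]. Claim 1 completes the proof. □

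## Appendix C: Proof of Lemma 4

Put $L=a_1+\dots+a_{r-1}$, and let $T_k$ be the time at which the swapping vehicle completes the leg of $z_{k,0}$. Then $T_{k+1}=T_k+L+1$. For $j\ge1$, its leg for $z_{k,j}$ starts at $T_k+\sum_{0<l<j}a_l\le T_k+L$.

The coordinates imply three facts about any leg of energy at most 1.

- **(F1)** If it serves $z_{k,i}$, its energy is at least $a_i$. It starts no later and ends no earlier than the corresponding leg of the swapping tour. This holds because every depot has distance at least $a_i/2$ from $z_{k,i}$.
- **(F2)** If it joins different depots, these are adjacent and its energy is exactly 1.
- **(F3)** If it serves $z_{k,i}$ with $i<r$, it ends at a depot of index at most $k$. If it serves $z_{k,j}$ with $j\ge1$, it starts at a depot of index at least $k$.

Condition (3) with $j=r$ is condition (4). Condition (4) with $i=0$ gives $\alpha L<1$. The next claim shows that a recharging vehicle never catches up with the swapping tour.

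**Claim 4.** *Assume (4), and let a recharging vehicle serve $z_{k,i}$ with $i<r$.*

*(a) After this service, its battery is not full at any time up to $T_k+L$.*

*(b) For each $k'>k$, its first subsequent arrival at depot $k'$, if there is one, occurs after $T_{k'}$ and with an empty battery.*

*Proof.* By (F1), the vehicle ends the leg with an SoC of at most $1-a_i$. It does so no earlier than $T_k+L-\sum_{i<l<r}a_l$. Thus (a) follows from (4).

By (F3) and (F2), the vehicle first reaches depot $k+1$ by leaving depot $k$ with a full battery. By (a), it leaves after $T_k+L$. It therefore arrives after $T_{k+1}$, with an empty battery.

Since $\alpha L<1$, the battery is then not full again at any time up to $T_{k+1}+L$. Repeating the argument proves (b). □

**Claim 5.** *Statements (i) and (ii) of Lemma 4 hold.*

*Proof.* Suppose one vehicle serves two customers. Write the earlier as $z_{k,i}$ with $i<r$, and the later as $z_{k',j}$ with $j\ge1$. Then either $k'=k$ and $i<j$, or $k'>k$. In the second case, (F2), (F3), and Claim 4(b) show that the battery is empty at some time after $T_{k'}$ and no later than the start of the leg for $z_{k',j}$.

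(i) We bound the SoC at the start of that leg, using (F1). If $k'=k$, it is at most $1-a_i+\alpha\sum_{i<l<j}a_l$. If $k'>k$, it is at most $\alpha\sum_{0<l<j}a_l$. By (3) for $(i,j)$ and $(0,j)$, respectively, both values are less than $a_j$. This contradicts (F1).

(ii) The SoC is below $\frac12<a_j$ after the first leg if $k'=k$, and on the first arrival at depot $k'$ if $k'>k$. The vehicle must therefore recharge before the leg for $z_{k',j}$. It is then full at some time up to $T_{k'}+L$. This contradicts Claim 4(a) if $k'=k$, and $\alpha L<1$ if $k'>k$. □

**Claim 6.** *For $r=\lambda$, the pattern $a_i=q^{-\min\{i,\,r-i\}}$ satisfies (3).*

*Proof.* Let $F(i,j)$ denote the left-hand side of (3). We use induction on $j-i$.

For $j=i+1$, the two exponents differ by at most one, and their sum $s$ is at most $i+(r-i-1)<\lambda$. Hence $F(i,j)=q^{-\lfloor s/2\rfloor}+q^{-\lceil s/2\rceil}>1$ by the minimality of $\lambda$.

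Let $j\ge i+2$. If $i+1\le r/2$, then $F(i,j)-F(i+1,j)=a_i-qa_{i+1}=0$. Otherwise $j-1>r/2$, and $F(i,j)-F(i,j-1)=a_j-qa_{j-1}=0$. □

**Claim 7.** *There is a pattern with $r=\nu$ that satisfies (4) and has all entries greater than $\frac12$.*

*Proof.* Let $p=\lceil\log_q2\rceil$ and $p'=\lfloor1/\alpha\rfloor$. Since $q^{p-1}<2$, we can choose $c$ with $\frac12<c<q^{-(p-1)}$. Take the pattern

$$1,\ q^{-1},\ \dots,\ q^{-(p-1)},\ \underbrace{c,\dots,c}_{p'},\ 1,$$

for which $r=p+p'=\nu$.

Condition (4) holds for the entries $c$ because $\alpha(p'-1)<1$. It holds for $i=p-1$ because $a_{p-1}>c\ge\alpha p'c$. For $i<p-1$, it follows by downward induction from $a_i=a_{i+1}+\alpha a_{i+1}$. □

Claims 5 to 7 together prove Lemma 4.

## Appendix D: Proofs of Theorems 1 to 3

*Proof of Theorem 1.* Lemma 4(i) gives a conflicting tour with $d\lambda+1$ customers, so $\kappa\ge d\lambda+1$. Lemma 1 gives $\kappa\le d\mu+1$. Lemmas 2 and 3 give $\kappa\le d(2\ln2/\alpha+23)+1$.

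The definition of $\lambda$ and the inequality of arithmetic and geometric means give $2q^{-\lambda/2}\le1$. Thus $\lambda\ge2\ln2/\ln q\ge2\ln2/\alpha$.

For the exact values, note that $\lambda\ge2$ always holds. Further, $\lambda\ge3$ if $2/q>1$, that is, if $\alpha<1$. Also $\lambda\ge4$ if $q^{-1}+q^{-2}>1$, that is, if $\alpha q<1$.

On the other hand, $g_2=1$, $g_3=q$, and $g_4\ge q^2$. Hence $\mu\le2$ if $\alpha\ge1$, $\mu\le3$ if $\alpha q\ge1$, and $\mu\le4$ if $\alpha q^2\ge1$. The equations $\alpha q=1$ and $\alpha q^2=1$ have the positive roots $(\sqrt5-1)/2$ and $\alpha_0$, so the bounds meet in all three ranges. □

*Proof of Theorem 2.* The first two inequalities follow from Lemma 4(ii) and Lemma 1.

For the third, let $l=\lceil1/(2\alpha)\rceil$ and $p=\lceil\log_q2\rceil$. The recursion gives $g_{2l}\ge l$ and $g_{2l+p}\ge q^pg_{2l}\ge1/\alpha$. Since $2l\le\lfloor1/\alpha\rfloor+2$, we obtain $\mu\le\nu+2$.

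For $\alpha\ge\alpha_0$, Theorem 1 gives $d\mu+1=\kappa\le\kappa^{\rm full}\le d\mu+1$. As $\alpha\to0$, we have $\nu=(1+\ln2)/\alpha+O(1)$, and the limit follows from Theorem 1. □

*Proof of Theorem 3.* For the upper bound, consider a swapping tour. Let customer $i$ have service start $t_i$, service time $\tau_i$, and travel time $c_i$ to its nearest depot. Its leg has energy at least $2c_i$ and covers the time interval $[t_i-c_i,\ t_i+\tau_i+c_i]$.

Replace this leg by the round trip from the nearest depot. The resulting round trips have energy at most 1 and do not overlap in time. Those of any one depot form a swapping tour in a single-depot instance, and $\kappa(\alpha,1)$ vehicles can serve its customers.

For the lower bound, take the pattern of Claim 6. For each $k$, place depot $k$ at $(k,0)$ and customers at $(k,a_i/2)$ for $0\le i\le\lambda$. A swapping vehicle serves the customers of each depot by consecutive round trips and then moves to the next depot. Service times are zero, and one-point time windows fix this timetable.

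A vehicle tied to depot $k$ cannot reach the customers of another depot. By (3), it cannot serve two customers of depot $k$, exactly as in the case $k'=k$ of Claim 5(i). Hence $d(\lambda+1)$ vehicles are needed.

For $\alpha\ge\alpha_0$, Theorem 1 gives $\kappa(\alpha,1)=\lambda+1$, so the bounds coincide. □
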